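\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}

\title{QUANTIZATION BY TYPES WITHOUT LATTICE THEORY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reznik found the high-rate asymptotics of the worst-case $L_1$, $L_2$ and $L_\infty$ errors made when a distribution on a fixed finite alphabet is replaced by a type. His proof rests on the description of the Voronoi cells of a root lattice. We prove the same theorem from six one-line inequalities and a count of types. No Voronoi cells, convexity arguments or nearest-point theorems are used. The proof gives the exact covering radii in these three norms for every denominator, and explicit two-sided bounds for all sufficiently large rates.
\end{abstract}

\section{INTRODUCTION}

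Rounding proportions to fractions with a common denominator is an old problem. Hamilton's rule of {\em largest remainders\/} was proposed in 1792 for the apportionment of seats~\cite{BY}. In information theory the rounded vectors are called {\em types\/}. Reznik~\cite{Reznik} used them as a codebook for probability distributions, with applications to universal coding and computer vision. His main theorem \cite[Theorem~1]{Reznik} gives the worst-case $L_1$, $L_2$ and $L_\infty$ errors of this codebook, with exact leading constants, when the alphabet is fixed and the rate tends to infinity. It is derived from the geometry of the root lattices of type~$A$~\cite[Chapter~21]{CS}.

The same codebook has since been studied in several fields. In global optimization, Bomze, Gollowitzer and Y{\i}ld{\i}r{\i}m~\cite{BGY} found a type that is nearest to a given distribution in all $L_r$ norms at once, and studied the largest distance to it. In distribution synthesis, B\"ocherer and Geiger~\cite{BG} bounded the $L_1$ error of largest-remainder rounding by an averaging argument. Luo, Gabrys and Farnoud~\cite{LGF} recently used a shifted version of the codebook to stabilize Huffman codes.

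This paper gives a short, self-contained proof of Reznik's theorem. We start from the averaging argument of~\cite{BG}. The rounding errors sum to zero and lie in an interval of length one, and this fact alone then supplies the sharp bounds in the other two norms. The matching lower bounds hold for all types simultaneously, so we never have to decide which type is nearest.

Section~2 fixes the notation. Section~3 contains the whole proof. Section~4 compares it with earlier arguments and credits its ingredients, and Section~5 concludes.

\section{DESCRIPTION OF THE PROBLEM}

Fix an integer $m\geqslant 2$. The probability simplex and its set of types with integer denominator $n\geqslant 1$ are
\begin{equation*}
\Omega_m=\Bigl\{p\in\mathbb{R}^m \Bigm| p_i\geqslant 0,\ \textstyle\sum_i p_i=1\Bigr\},
\qquad
Q_n=\Omega_m\cap\tfrac1n\mathbb{Z}^m .
\end{equation*}
There are $\binom{n+m-1}{m-1}$ types, so that
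\begin{equation}
(m-1)!\,|Q_n|=(n+1)(n+2)\cdots(n+m-1). \label{eq:count}
\end{equation}
For $r\in\{1,2,\infty\}$, the {\em covering radius\/} of $Q_n$ is
\begin{equation*}
\rho_r(n)=\max_{p\in\Omega_m}\ \min_{q\in Q_n}\|p-q\|_r .
\end{equation*}
The quantity to be estimated is the smallest such radius available with $R$ bits:
\begin{equation}
d^*_r[Q_n](\Omega_m,R)=\min_{n:\,|Q_n|\leqslant 2^R}\rho_r(n). \label{eq:dstar}
\end{equation}

All constants will be expressed through
\begin{equation*}
a=\lfloor m/2\rfloor, \qquad c_s=s-\frac{s^2}{m}=\frac{s(m-s)}{m}\quad (s=0,\ldots,m).
\end{equation*}
The numbers $c_s$ increase for $0\leqslant s\leqslant a$, and $c_a$ is the largest of them.

Given a distribution $p$ and a type $q=k/n$, we work with the {\em scaled error\/} $\delta=k-np$. Thus $\|p-q\|_r=\|\delta\|_r/n$. Since $\sum_i\delta_i=0$, the positive and the negative entries of $\delta$ each carry half of $\|\delta\|_1$.

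\section{PERFORMANCE OF THE TYPE QUANTIZER}

\subsection{Quantization}

For the upper bounds we use Hamilton's rule.

\begin{algorithm}
Given $p\in\Omega_m$ and $n\geqslant1$, produce a type $k/n$:
\begin{enumerate}
\item Compute the remainders $f_i=np_i-\lfloor np_i\rfloor$ and their sum $s$. Number the letters so that $f_1\geqslant\cdots\geqslant f_m$.
\item Put $k_i=\lfloor np_i\rfloor+1$ for $i\leqslant s$, and $k_i=\lfloor np_i\rfloor$ for $i>s$.
\end{enumerate}
\end{algorithm}

Here $s=n-\sum_i\lfloor np_i\rfloor$ is an integer with $0\leqslant s\leqslant n$, and $s<m$ because each $f_i<1$. Hence the $k_i$ are nonnegative integers with sum $n$, and $k/n\in Q_n$.

\subsection{Analysis}

We first find the covering radii.

\begin{proposition}\label{prop:radii}
Let $m\geqslant2$, $n\geqslant1$ and $b=\min(n,a)$. Then
\begin{equation*}
\rho_1(n)=\frac{2c_b}{n},\qquad
\rho_2(n)=\frac{\sqrt{c_b}}{n},\qquad
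\rho_\infty(n)=\frac{1}{n}\Bigl(1-\frac1m\Bigr).
\end{equation*}
\end{proposition}

\begin{proof}
{\em Upper bounds.} Apply Algorithm~1 to any $p$, and put $t=f_{s+1}$. Then
\begin{equation*}
\delta_i=1-f_i\in[0,1-t]\quad(i\leqslant s),\qquad
\delta_i=-f_i\in[-t,0]\quad(i>s).
\end{equation*}
In particular, any two errors differ by at most $1$. The $s$ largest remainders make up at least the fraction $s/m$ of the total $s$. Therefore
\begin{align}
\tfrac12\|\delta\|_1&=\sum_{i\leqslant s}(1-f_i)\leqslant s-\frac{s^2}{m}=c_s, \label{eq:u1}\\
\|\delta\|_2^2&\leqslant(1-t)\sum_{i\leqslant s}|\delta_i|+t\sum_{i>s}|\delta_i|=\tfrac12\|\delta\|_1, \label{eq:u2}\\
m|\delta_i|&=\Bigl|\sum_{j\neq i}(\delta_i-\delta_j)\Bigr|\leqslant m-1\quad\text{for every }i. \label{eq:u3}
\end{align}
As $s\leqslant n$, we have $c_s\leqslant c_b$, and the three upper bounds follow.

{\em Lower bounds.} Now let $s\in\{1,b\}$ and $\theta=s/m$, and take the distribution
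\begin{equation}
p=\tfrac1n\,[\,n-s+\theta,\ \theta,\ \ldots,\ \theta\,]\in\Omega_m. \label{eq:witness}
\end{equation}
For {\em every\/} type, the errors have the form $\delta_i=z_i-\theta$, where the $z_i$ are integers with sum $m\theta=s$. Each integer $z$ satisfies $z^2\geqslant z$. It also satisfies $\max(z-\theta,0)\geqslant(1-\theta)z$, since for $z\leqslant0$ the right side is at most $0$, and for $z\geqslant1$ we have $\theta\leqslant\theta z$. Finally, some $z_i$ is at least $1$. Therefore
\begin{align}
\tfrac12\|\delta\|_1&=\sum_i\max(z_i-\theta,0)\geqslant(1-\theta)s=c_s, \label{eq:l1}\\
\|\delta\|_2^2&=\sum_i z_i^2-\frac{s^2}{m}\geqslant s-\frac{s^2}{m}=c_s, \label{eq:l2}\\
\|\delta\|_\infty&\geqslant\max_i z_i-\theta\geqslant1-\frac sm. \label{eq:l3}
\end{align}
Take $s=b$ in (\ref{eq:l1}) and (\ref{eq:l2}), and $s=1$ in (\ref{eq:l3}).
\end{proof}

Converting the denominator into a rate gives the main result. Formula (\ref{eq:main}) below is Theorem~1 of~\cite{Reznik}.

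\begin{theorem}\label{thm:main}
Fix $m\geqslant2$ and $r\in\{1,2,\infty\}$. Let $a=\lfloor m/2\rfloor$ and
\begin{equation*}
\gamma_1=\frac{2a(m-a)}{m},\qquad
\gamma_2=\sqrt{\frac{a(m-a)}{m}},\qquad
\gamma_\infty=1-\frac1m .
\end{equation*}
Then, as $R\to\infty$,
\begin{equation}
d^*_r[Q_n](\Omega_m,R)\ \sim\ 2^{-\frac{R}{m-1}}\,\frac{\gamma_r}{\sqrt[m-1]{(m-1)!}}\,. \label{eq:main}
\end{equation}
More precisely, whenever $x=\bigl((m-1)!\,2^R\bigr)^{1/(m-1)}$ is at least $m+a$,
\begin{equation}
\frac{\gamma_r}{x}<d^*_r[Q_n](\Omega_m,R)<\frac{\gamma_r}{x-m}\,. \label{eq:finite}
\end{equation}
\end{theorem}

\begin{proof}
The radii in Proposition~\ref{prop:radii} decrease with $n$. Indeed, for $n\leqslant a$ they are $2(1-n/m)$, $\sqrt{1/n-1/m}$ and $\gamma_\infty/n$, and for $n\geqslant a$ they are $\gamma_r/n$.

Let $x\geqslant m+a$. Then $|Q_a|\leqslant2^R$ by (\ref{eq:count}). So the largest $N$ with $|Q_N|\leqslant2^R$ is at least $a$, and the minimum in (\ref{eq:dstar}) equals $\gamma_r/N$. Using (\ref{eq:count}) again,
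\begin{equation*}
(N+1)^{m-1}\leqslant(m-1)!\,|Q_N|\leqslant x^{m-1}<(m-1)!\,|Q_{N+1}|\leqslant(N+m)^{m-1}.
\end{equation*}
Thus $x-m<N\leqslant x-1$. This proves (\ref{eq:finite}), and letting $x\to\infty$ gives (\ref{eq:main}).
\end{proof}

\subsubsection{Optimality}

Reznik also observes that no codebook has a better order of decay, by comparing (\ref{eq:main}) with a general theorem on asymptotic covering radii. For this conclusion the standard packing argument~\cite{KT} is enough. Let $x\geqslant m+a$, let $N$ be as above, and let $Q\subset\Omega_m$ be any nonempty set of at most $2^R$ points. Since $|Q|<|Q_{N+1}|$, two distinct types in $Q_{N+1}$ share a nearest point of $Q$. They are at least $1/(N+1)\geqslant1/x$ apart in each of our norms. The covering radius of $Q$ is therefore at least $1/(2x)$, which for fixed $m$ is within a constant factor of (\ref{eq:finite}).

\section{COMPARISON WITH OTHER PROOFS}

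\subsection{Proofs based on Voronoi cells}

The proof in~\cite{Reznik} regards $Q_n$ as a piece of a scaled and translated lattice $A_{m-1}$, and evaluates the three norms at the vertices of its Voronoi cells. Written out in full, that argument needs four facts.
\begin{enumerate}
\item The vertices of the Voronoi cell are the permutations of the glue vectors. This is quoted from \cite[Chapter~21]{CS}, where it comes from the theory of reflection groups. It can also be obtained by first proving that the cell is a projected cube, as in \cite[Theorem~1]{MSVC}.
\item A norm attains its maximum over the cell at a vertex.
\item Cutting the lattice down to the simplex does not change the covering radius.
\item A Euclidean nearest type to a vertex is also nearest in $L_1$ and $L_\infty$. Without this, Euclidean cells give only upper bounds in those two norms.
\end{enumerate}
The proof of Proposition~\ref{prop:radii} uses none of these facts. The list of vertices remains in use: the Euclidean bound in \cite[Section~4.1]{LGF} is derived from it.

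Fact~3 holds in $L_1$ and $L_2$ only for $n\geqslant a$, and this condition should be added to \cite[Proposition~2]{Reznik}. For $m=4$ and $n=1$, the $L_1$ radius is $3/2$, while the formula there gives $2$. The proof of that proposition also asserts that the nonzero glue vectors have equal Euclidean lengths. These lengths are $\sqrt{c_s}/n$, and they vary with $s$ when $m\geqslant4$. Neither point affects the truth of (\ref{eq:main}).

\subsection{Proofs based on rounding}

The work closest in its results is~\cite{BGY}. It treats a wider class of norms, and solves the nearest-point problem for all of them. Our argument is confined to the three norms of Reznik's theorem and does not need that step. This comparison rests on the announced results of~\cite{BGY}; we have not checked its proofs, which may share individual estimates with ours. We claim no priority for the values of the radii, including those for small $n$.

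The work closest in its method is~\cite{BG}. Its Proposition~2 gives the $L_1$ bound $m/(2n)$ for $n\geqslant m$, which is the exact radius only when $m$ is even. Inequality (\ref{eq:u1}) is the averaging step from the proof of its Lemma~4, with $s$ kept an integer. That paper does not prove $L_2$ or sharp $L_\infty$ bounds.

The other ingredients are also classical. The bound $|\delta_i-\delta_j|\leqslant1$ is standard in apportionment; see, for example, \cite[Section~5]{Janson}. Inequality (\ref{eq:u2}) says that a variance is at most half the range times the mean absolute deviation, which is a case of the refined Gr\"uss inequality~\cite{CD}. The points (\ref{eq:witness}) are among the lattice holes used in~\cite{CS,Reznik}. Our contribution is to combine these elementary facts so that they replace the lattice geometry in all three norms.

\section{CONCLUSIONS}

Reznik's theorem follows, with its exact constants, from one rounding rule and two test distributions. The rule gives the upper bounds (\ref{eq:u1})--(\ref{eq:u3}), and integrality gives the lower bounds (\ref{eq:l1})--(\ref{eq:l3}). The boundary of the simplex and the parity of the alphabet size need no separate treatment.

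\end{document}
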